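# Alternating Implicit Gradient Methods and the Exact Coupling Threshold for Weak Minty Minimax Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Stationary points of a nonconvex-nonconcave minimax problem can be computed when the weak Minty variational inequality (MVI) holds with a small parameter $\rho$. In existing guarantees, "small" is measured against the curvature of at least one player. We ask how large $\rho$ may be in terms of the coupling constant $L_{12}$ alone, and show that the answer is exactly $1/L_{12}$. We assume that each player's own objective is bounded below, as it is in adversarial training. For $\rho L_{12}<1$, our alternating implicit gradient methods (AIGs) converge with rate $O(1/K)$, whatever the curvature of either player. Their implicit steps are nonconvex problems, yet the rate still holds when $K$ counts every gradient evaluation. On bounded domains, the case $\rho L_{12}=1$ remains polynomial. For every fixed $\rho L_{12}>1$, no deterministic first-order method has a dimension-free guarantee, and exponentially many queries can be necessary.

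## 1 INTRODUCTION

Adversarial training (AT) fits network parameters $w$ against one bounded perturbation $\delta_i$ per training example (Madry et al., 2018). It is an instance of

$$
\min_w\max_\delta\; f(w)+\phi(w,\delta)-g(\delta),\qquad \phi=\sum_{i=1}^n\phi_i(w,\delta_i),\quad g=\sum_{i=1}^n g_i(\delta_i), \tag{1}
$$

where $f,g_i$ are convex and $\phi$ is smooth and nonconvex-nonconcave. A common way to make (1) tractable is the weak MVI condition, whose parameter $\rho$ measures how much nonmonotonicity is allowed. Let $\bar L$ be the Lipschitz constant of $\nabla\phi$. Successive works have widened the admissible range to $\rho\bar L<2$ (Table 1).

The constant $\bar L$ mixes three quantities: the curvature $L_{11}$ in $w$, the curvature $L_{22}$ in $\delta$, and the coupling $L_{12}$. The stochastic semi-implicit hybrid gradient method (SSI-HG) of Kim and Seo (2022) suggests that these play different roles. Its step in $\delta$ is implicit, and $L_{22}$ is absent from the general parameter condition in their appendix. This leads to our question.

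*Can both curvatures be removed from the condition on $\rho$? If so, what is the exact limit imposed by the coupling?*

There are two obstacles. An implicit step that is long compared with the inverse curvature is a nonconvex problem, so its cost cannot be ignored. And an exact limit requires a hard instance whose coupling is weak and which satisfies the weak MVI at every point.

**Table 1:** Admissible ranges of $\rho$ in the normalization of Assumption 2. Rates refer to $\|F\|^2$. The SSI-HG row lists two consequences of its parameter condition. Our results also use Assumption 3.

| Method | Range | Rate | $K$ counts |
|---|---|---|---|
| Diakonikolas et al. (2021), $f=g=0$ | $\rho\bar L<1/4$ | $O(1/K)$ | gradients |
| Pethick et al. (2022) | $\rho\bar L<1$ | $O(1/K)$ | gradients |
| Alacaoglu et al. (2024) | $\rho\bar L<2$ | $\tilde O(1/K)$ | gradients |
| SSI-HG (Kim and Seo, 2022) | $\rho L_{11}<\frac1{12}$, $\rho L_{12}<\frac1{\sqrt{48n}}$ | $O(1/K)$ | implicit steps |
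| S-AIG (Theorem 1) | $\rho L_{12}<1$ | $O(1/K)$ | implicit steps |
| G-AIG (Theorem 2) | $\rho L_{12}<1$ | $O(1/K)$ | gradients |
| Any deterministic method (Theorem 4) | $\rho L_{12}>1$ | no dimension-free rate | gradients |

Our contributions are as follows.

- **S-AIG.** A method that updates one random block of $\delta$ per iteration converges whenever $\rho L_{12}<1$. This range involves none of $L_{11}$, $L_{22}$ and $n$.
- **G-AIG.** The same range is reached with gradient and proximal evaluations only. The nonconvex inner problems do not add even a logarithmic factor in the accuracy.
- **Exactness.** The constant $1$ cannot be increased. On bounded domains, a dimension-free deterministic guarantee that allows arbitrary curvatures exists if and only if $\rho L_{12}\le1$.

## 2 RELATED WORK

**Methods for the Weak MVI.** Diakonikolas et al. (2021) introduced the condition and handled it by shortening the update of the extragradient method. Pethick et al. (2022) enlarged the range and allowed constraints. Alacaoglu et al. (2024) reached $\rho\bar L<2$ with inexact resolvents, and a recent preprint (arXiv:2612.33860) obtains this range for unconstrained optimistic gradient. The resolvent approach stops where its subproblem ceases to be strongly monotone. Our subproblems need not be convex, and the ratio of our range to $2/\bar L$ is unbounded.

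**Blockwise Methods.** Besides SSI-HG, primal-dual methods for the weak MVI include those of Lee and Kim (2021), Pethick et al. (2023), and Walwil and Fercoq (2025). Wang and Li (2020) exploit weak coupling through alternating best responses in the strongly convex-strongly concave case. Grimmer et al. (2023) prove local convergence of the proximal point method under weak interaction. Our outer update uses the relative-error principle of Solodov and Svaiter (1999), together with the shortened step mentioned above.

**Lower Bounds.** The counterexamples of Pethick et al. (2022) and Gorbunov et al. (2023) concern particular methods. Without an MVI assumption, minimax stationarity over boxes is PPAD-hard (Bernasconi and Castiglioni, 2026) and needs exponentially many queries (Bernasconi et al., 2026). We use the latter result in Theorem 4(b). Theorem 4(a) uses the zero-chain and resisting oracle technique (Nemirovski and Yudin, 1983; Carmon et al., 2020). Its chain is in the spirit of Lipschitz maps without approximate fixed points (Lin and Sternfeld, 1985).

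## 3 PRELIMINARIES

**Notations.** Write $z=(w,\delta)$ and

$$
F(z)=\begin{bmatrix}\partial f(w)+\nabla_w\phi(w,\delta)\\ \partial g(\delta)-\nabla_\delta\phi(w,\delta)\end{bmatrix},\qquad \|F(z)\|=\inf_{u\in F(z)}\|u\|.
$$

Norms are Euclidean, $t_+=\max\{t,0\}$, and $\operatorname{prox}^\tau_h(x)$ minimizes $h+\|\cdot-x\|^2/(2\tau)$.

**Problem Class.** The first two assumptions are those of Kim and Seo (2022).

**Assumption 1.** The functions $f,g_i$ are proper, closed and convex. The map $\nabla_w\phi$ is $L_{11}$-Lipschitz in $w$ and $L_{12}$-Lipschitz in $\delta$. The map $\nabla_\delta\phi$ is $L_{12}$-Lipschitz in $w$ and $L_{22}$-Lipschitz in $\delta$. All three constants are positive.

**Assumption 2.** There are $z^*$ and $\rho>0$ such that $\langle u,z-z^*\rangle\ge-\frac\rho2\|u\|^2$ for all $z$ and all $u\in F(z)$.

**Assumption 3.** For every $(w,\delta)$, the functions $f+\phi(\cdot,\delta)$ and $g-\phi(w,\cdot)$ are bounded below.

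Assumption 3 ensures that implicit steps of any length exist. The values of the lower bounds never enter our estimates.

Given a starting point $\bar z^0$, put $D=\|\bar z^0-z^*\|$ and $L=\max\{L_{11},L_{12},L_{22}\}$. When $\rho L_{12}<1$, we set

$$
\tau=\max\Big\{\rho,\frac1{2L_{12}}\Big\},\qquad \lambda=1-\tau L_{12}=\min\Big\{1-\rho L_{12},\frac12\Big\}. \tag{2}
$$

## 4 ALTERNATING IMPLICIT GRADIENT METHODS (AIGs)

**Stochastic AIG (S-AIG).** From an anchor $\bar z^k$, Algorithm 1 takes an implicit step in $w$ and then an implicit step in one block of $\delta$. It then moves the anchor along an unbiased estimate of an element of $F$.

> **Algorithm 1: S-AIG**
>
> Input: $\bar z^0,\tau,\alpha$. For $k=0,1,2,\dots$:
>
> 1. Find $w^k=\operatorname{prox}^\tau_f[\bar w^k-\tau\nabla_w\phi(w^k,\bar\delta^k)]$.
> 2. Draw $i\in\{1,\dots,n\}$ uniformly. Find $\delta_i^k=\operatorname{prox}^\tau_{g_i}[\bar\delta_i^k+\tau\nabla_{\delta_i}\phi_i(w^k,\delta_i^k)]$.
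> 3. Set $\bar w^{k+1}=\bar w^k-\alpha\{(\bar w^k-w^k)/\tau+n[\nabla_w\phi_i(w^k,\delta_i^k)-\nabla_w\phi_i(w^k,\bar\delta_i^k)]\}$.
> 4. Set $\bar\delta_i^{k+1}=\bar\delta_i^k-\alpha n(\bar\delta_i^k-\delta_i^k)/\tau$, and keep the other blocks.

Each implicit equation is the stationarity condition of a minimization problem. For example, step 1 asks for a stationary point of

$$
f(w)+\phi(w,\bar\delta^k)+\frac1{2\tau}\|w-\bar w^k\|^2.
$$

One exists by Assumption 3. There may be many, and any deterministic selection rule is allowed. In particular, global minimization is not required. Let $\delta^k$ collect the solutions that step 2 would select in all $n$ blocks.

**Theorem 1.** *Let Assumptions 1–3 hold with $\rho L_{12}<1$. With (2) and $\alpha=\lambda\tau/(8n)$, S-AIG satisfies*

$$
\frac1K\sum_{k=0}^{K-1}\mathbb E\|F(w^k,\delta^k)\|^2\le\frac{256\,nL_{12}^2D^2}{\lambda^2K}.
$$

All proofs are in Appendix B. The idea is that the pair $(w^k,\delta^k)$ misses the joint implicit equation only because $\delta$ moved after $w^k$ was computed. That error is controlled by $L_{12}$.

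**Gradient-Only AIG (G-AIG).** Algorithm 2 updates all blocks and approximates each implicit step by proximal gradient descent. The routine $\mathrm{Solve}$ (Appendix A) returns a point and a subgradient that satisfy the stationarity condition up to a tolerance $\zeta$.

> **Algorithm 2: G-AIG**
>
> Input: $\bar z^0,\tau,\alpha,\zeta,\varepsilon$. For $k=0,1,2,\dots$:
>
> 1. $(w^k,\gamma_f)=\mathrm{Solve}(f,\phi(\cdot,\bar\delta^k),\bar w^k)$.
> 2. $(\delta^k,\gamma_g)=\mathrm{Solve}(g,-\phi(w^k,\cdot),\bar\delta^k)$.
> 3. Set $z^k=(w^k,\delta^k)$ and $u^k=(\gamma_f+\nabla_w\phi(z^k),\ \gamma_g-\nabla_\delta\phi(z^k))$.
> 4. If $\|u^k\|\le\varepsilon$, return $z^k$. Otherwise set $\bar z^{k+1}=\bar z^k-\alpha u^k$.

**Theorem 2.** *Let Assumptions 1–3 hold with $\rho L_{12}<1$, and let $0<\varepsilon\le L_{12}D$. With (2), $\alpha=\lambda\tau/16$ and $\zeta=\lambda\varepsilon/12$, G-AIG returns $z$ with $\|F(z)\|\le\varepsilon$. It uses*

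$$
O\Big(\frac{L_{12}^2D^2}{\lambda^2\varepsilon^2}\Big)\ \text{iterations}\qquad\text{and}\qquad O\Big(\frac{L^2D^2}{\lambda^4\varepsilon^2}\Big)\ \text{gradient and proximal evaluations in total}.
$$

*The implied constants are absolute.*

Multiplying the number of iterations by the usual cost of a nonconvex solve would give $\varepsilon^{-4}$. We avoid this product because an inner run can be long only if it ends far from its anchor (Lemma 6). The weak MVI makes the squares of these distances summable.

The endpoint of the range can also be reached, at a slower rate, by trying both orders of the players.

**Theorem 3.** *Let Assumptions 1 and 2 hold with $\rho L_{12}\le1$. Suppose that $z^*$ and $\operatorname{dom}f\times\operatorname{dom}g$ lie within a known distance $R$ of $\bar z^0$. For $0<\varepsilon\le L_{12}R$, a deterministic method finds $z$ with $\|F(z)\|\le\varepsilon$ using $O((LR/\varepsilon)^8)$ gradient and proximal evaluations.*

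**Example.** In polar coordinates on $\mathbb R^2$, let $q=r^2[2+\sin(k(\vartheta-\log r))]$ for an integer $k\ge7$, with $q(0)=0$. Take $f=g=0$ and

$$
\phi(w,\delta)=q(w)+\tfrac12\langle w,\delta\rangle-q(\delta).
$$

Our assumptions hold with $\rho=1$ and $L_{12}=1/2$ for every $k$. On the other hand, every valid $\rho$ exceeds $2/75$, and each player's objective has curvature $6-k^2$ somewhere (Appendix B.5). For large $k$, this problem lies outside all the earlier ranges in Table 1.

### 4.1 Applying AIGs to AT

In AT we have $f=0$, each $g_i$ is the indicator of a bounded set, and $\phi_i=\ell_i/n$ for a nonnegative loss $\ell_i$. Assumption 3 therefore holds.

Suppose each $\ell_i$ is smooth with coupling constant $\ell_{12}$. By Cauchy–Schwarz, we may take $L_{12}=\ell_{12}/\sqrt n$. Theorems 1 and 2 then apply whenever

$$
\rho<\sqrt n/\ell_{12}.
$$

This range grows with the dataset and does not depend on the sharpness of the loss in $w$. Every earlier range in Table 1 is at most $2/L_{11}$, and $L_{11}$ need not decrease with $n$.

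## 5 LOWER BOUNDS

We consider deterministic algorithms that know $f$, $g$ and all constants, and that may query $(\phi,\nabla\phi)$ anywhere. The output counts as a query. Rescaling the objective lets us fix $\rho=1$.

**Theorem 4.** *Fix $\eta\in(0,1]$. Consider instances of (1) with $n=1$, $w\in\mathbb R^N$ and $\delta\in\mathbb R^{3N}$ that satisfy Assumptions 1–3 with*

$$
\rho=1,\qquad L_{12}=1+\eta,\qquad L_{11}=2+\eta,\qquad \|z^*\|=1,\qquad 0\in F(z^*).
$$

*Any deterministic algorithm that finds $z$ with $\|F(z)\|<1$ needs, in the worst case,*

*(a) $\Omega(N)$ queries, even if $L_{22}=O(\eta^{-2})$;*

*(b) $2^{N^{\Omega(1)}}$ queries, even if $L_{22}=\eta^{-2}\operatorname{poly}(N)$.*

*Both claims hold with $f=0$ and $g$ the indicator of a box. They also hold with bounded domains, of radius $e^{O(1/\eta)}$ in (a) and $e^{O(1/\eta)}\operatorname{poly}(N)$ in (b).*

In (a), every parameter except the dimension is constant. So Theorem 3 has no analogue for any fixed $\rho L_{12}>1$, with any dependence on $L$, $R$ and $\varepsilon$.

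To see where the constant $1$ comes from, put $\psi=\phi+\frac12\|w\|^2-\frac12\|\delta\|^2$. Without constraints, the weak MVI at the origin says exactly that $\|\nabla\psi(z)\|\ge\|z\|$. The quadratic forms with matrices

$$
S(\theta)=\begin{bmatrix}-\cos\theta\,I&\sin\theta\,I\\ \sin\theta\,I&\cos\theta\,I\end{bmatrix}
$$

satisfy this with equality, and their coupling is at most $1$. Any slack above $1$ lets $\theta$ vary slowly with the radius, which exchanges the convex and concave directions of the two players. Near the origin, an entire hard minimax problem then fits inside the $\delta$ block, where it adds nothing to $L_{12}$.

The weak MVI would still fail at the solutions of that inner problem. We repair it with a slope toward a hidden vertex of a cube. Outside a tiny part of the cube, this slope is present only at those solutions.

## 6 A DISCUSSION OF LIMITATIONS

### 6.1 Theoretical Assumptions

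We do not show that neural network training satisfies Assumption 2, and the $\rho$ of an AT problem may itself depend on $n$. Assumption 3 is automatic in AT, but the earlier results in Table 1 do not need it.

### 6.2 Scope of the Threshold

The threshold is exact among conditions that leave the curvatures unrestricted. If $\bar L<2L_{12}$, the range of Alacaoglu et al. (2024) is wider. We do not determine the tractable region for every triple $(L_{11},L_{12},L_{22})$, and our lower bounds are stated for deterministic algorithms.

### 6.3 Per-Iteration Costs

The implicit step in $w$ uses the whole dataset, so an S-AIG iteration costs more than an SSI-HG iteration. We have not optimized the powers of $\lambda$ or the exponent in Theorem 3, and we report no experiments.

## 7 CONCLUSION

When each player's objective is bounded below, the curvatures affect the cost of solving a weak Minty problem but need not restrict $\rho$. Alternating implicit steps give the rate $O(1/K)$ throughout $\rho L_{12}<1$, including the cost of their nonconvex subproblems. Once $\rho L_{12}$ exceeds $1$, the problem class can encode general nonconvex-nonconcave minimax optimization.

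---

## A PSEUDOCODE

Below, $p$ is proper, closed and convex, and $q$ is $L$-smooth. Put $\tilde q=q+\|\cdot-\bar x\|^2/(2\tau)$ and $\Lambda=3L$. We always have $1/\tau\le2L$, so $\tilde q$ is $\Lambda$-smooth.

> **Algorithm 3: $\mathrm{Solve}(p,q,\bar x)$**
>
> Set $x_0=\bar x$. For $j=1,2,\dots$:
>
> 1. $x_j=\operatorname{prox}_p^{1/\Lambda}[x_{j-1}-\nabla\tilde q(x_{j-1})/\Lambda]$.
> 2. If $2\Lambda\|x_j-x_{j-1}\|\le\zeta$, return $x_j$ and $\gamma=\Lambda(x_{j-1}-x_j)-\nabla\tilde q(x_{j-1})$.

## B MISSING PROOFS

Auxiliary symbols are local to the subsection in which they are defined.

### B.1 One-iteration result

For $u\in F(z)$, $a=\bar z-z$ and $\tau\ge\rho$, Assumption 2 gives

$$
\langle u,\bar z-z^*\rangle\ge\langle u,a\rangle-\frac\tau2\|u\|^2=\frac{\|a\|^2-\|a-\tau u\|^2}{2\tau}. \tag{3}
$$

**Lemma 5.** *Suppose also that $\|a-\tau u\|\le(1-\beta)\|a\|$ with $\beta\in(0,1]$. Then $\|u\|\le2\|a\|/\tau$. If $\mathbb E\hat u=u$ and $\mathbb E\|\hat u\|^2\le4m\|a\|^2/\tau^2$, then $\alpha=\beta\tau/(8m)$ gives*

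$$
\mathbb E\|\bar z-\alpha\hat u-z^*\|^2\le\|\bar z-z^*\|^2-\frac{\beta^2}{16m}\|a\|^2.
$$

*Proof.* The first claim is the triangle inequality. By (3), $\langle u,\bar z-z^*\rangle\ge\beta\|a\|^2/(2\tau)$. Expanding the square, the expected change is at most $(-\alpha\beta/\tau+4m\alpha^2/\tau^2)\|a\|^2$, which equals the stated amount. ∎

### B.2 Proof of Theorem 1

Condition on the past, drop the index $k$, and write $a=(a_w,a_\delta)=\bar z-(w,\delta)$. Let

$$
d_i=\nabla_w\phi_i(w,\delta_i)-\nabla_w\phi_i(w,\bar\delta_i).
$$

Assumption 1 gives $\|d_i\|\le L_{12}\|a_{\delta_i}\|$ and $\|\sum_id_i\|\le L_{12}\|a_\delta\|$. The implicit equations state that

$$
a_w/\tau\in\partial f(w)+\nabla_w\phi(w,\bar\delta),\qquad a_\delta/\tau\in\partial g(\delta)-\nabla_\delta\phi(w,\delta).
$$

Hence $u=(a_w/\tau+\sum_id_i,\ a_\delta/\tau)$ lies in $F(w,\delta)$, and $\|a-\tau u\|\le(1-\lambda)\|a\|$.

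The update is $\bar z-\alpha\hat u$. Here $\hat u$ has $w$-part $a_w/\tau+nd_i$, has $na_{\delta_i}/\tau$ in the sampled block, and is zero elsewhere. Thus $\mathbb E\hat u=u$. Since $\tau L_{12}\le1$,

$$
\tau^2\,\mathbb E\|\hat u\|^2\le2\|a_w\|^2+2n\|a_\delta\|^2+n\|a_\delta\|^2\le4n\|a\|^2.
$$

Apply Lemma 5 with $\beta=\lambda$ and $m=n$, and telescope. This gives $\sum_k\mathbb E\|a^k\|^2\le16nD^2/\lambda^2$. Finally, $\|F(w^k,\delta^k)\|^2\le4\|a^k\|^2/\tau^2\le16L_{12}^2\|a^k\|^2$. ∎

### B.3 Proof of Theorem 2

**Lemma 6.** *If $p+q$ is bounded below, $\mathrm{Solve}$ stops at a finite step $J$. Its output satisfies $\gamma\in\partial p(x_J)$ and*

$$
\|\gamma+\nabla\tilde q(x_J)\|\le\zeta,\qquad J\le2+8\Lambda^2\|x_J-\bar x\|^2/\zeta^2.
$$

*Proof.* The inclusion is the optimality condition of the proximal step. Smoothness gives $\|\gamma+\nabla\tilde q(x_J)\|\le2\Lambda\|x_J-x_{J-1}\|\le\zeta$.

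Let $h=p+\tilde q$. The point $x_j$ minimizes the $\Lambda$-strongly convex model

$$
p(x)+\tilde q(x_{j-1})+\langle\nabla\tilde q(x_{j-1}),x-x_{j-1}\rangle+\tfrac\Lambda2\|x-x_{j-1}\|^2,
$$

which lies between $h(x)$ and $h(x)+\Lambda\|x-x_{j-1}\|^2$. So for every $x$,

$$
h(x_j)\le h(x)+\Lambda\|x-x_{j-1}\|^2-\tfrac\Lambda2\|x-x_j\|^2. \tag{4}
$$

For $j\ge2$, the choice $x=x_{j-1}$ shows that $h$ decreases by at least $\frac\Lambda2\|x_j-x_{j-1}\|^2$. As $h$ is bounded below, the routine stops. Now use (4) with $j=1$ and $x=x_J$:

$$
\frac\Lambda2\sum_{j=2}^J\|x_j-x_{j-1}\|^2\le h(x_1)-h(x_J)\le\Lambda\|x_J-\bar x\|^2.
$$

Every step with $2\le j<J$ has length above $\zeta/(2\Lambda)$, which gives the bound on $J$. ∎

*Proof of Theorem 2.* Let $a^k=\bar z^k-z^k$. By Lemma 6 and Assumption 1, $u^k\in F(z^k)$ and

$$
\|a^k-\tau u^k\|\le\tau L_{12}\|a^k_\delta\|+2\tau\zeta. \tag{5}
$$

Call iteration $k$ *long* if $\|a^k\|\ge\tau\varepsilon/3$. Otherwise (5) gives $\|u^k\|\le2\varepsilon/3+\varepsilon/6$, and the algorithm stops. So all iterations except possibly the last are long.

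In a long iteration, $2\tau\zeta\le\lambda\|a^k\|/2$. Lemma 5 therefore applies with $\beta=\lambda/2$, $m=1$ and $\hat u=u^k$. Telescoping, with a virtual update in the last iteration if needed, gives

$$
\sum_{k\text{ long}}\|a^k\|^2\le64D^2/\lambda^2.
$$

There are thus at most $576D^2/(\lambda\tau\varepsilon)^2=O(L_{12}^2D^2/(\lambda\varepsilon)^2)$ long iterations.

A final iteration that is not long has $\|a^k\|\le D/3$, because $\tau\varepsilon\le D$. Hence $\sum_k\|a^k\|^2\le65D^2/\lambda^2$. By Lemma 6, iteration $k$ costs $O(1+L^2\|a^k\|^2/\zeta^2)$ evaluations. Summing over $k$ finishes the proof. ∎

### B.4 Proof of Theorem 3

Bounded domains imply Assumption 3. Set $\tau=1/L_{12}\ge\rho$ and $\zeta=\tau\varepsilon^2/(2000R)\le\varepsilon/2000$. We maintain $\|\bar z-z^*\|\le R$, so every feasible $z$ has $\|\bar z-z\|\le3R$.

From the anchor $\bar z$, run steps 1–3 of Algorithm 2 twice, once with $w$ solved first and once with $\delta$ solved first. In either run, split $a=\bar z-z$ into the block $a_1$ solved first and the block $a_2$ solved second.

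Suppose $\|a_1\|\le\tau\varepsilon/8$ in both runs. Combine the two first-solved blocks into one point. The returned subgradients give an element of $F$ there whose two parts each have norm at most $\varepsilon/8+\varepsilon/8+\zeta$. We output this point.

Otherwise, take a run with $\|a_1\|>\tau\varepsilon/8$. As in (5), $\|a-\tau u\|\le\|a_2\|+2\tau\zeta$. Thus $\|u\|\le7R/\tau$, and (3) gives

$$
2\tau\langle u,\bar z-z^*\rangle\ge\|a_1\|^2-12R\tau\zeta-4\tau^2\zeta^2\ge\tau^2\varepsilon^2/128.
$$

Put $c=\tau\varepsilon^2/256$ and replace $\bar z$ by $\bar z-cu/\|u\|^2$. This decreases $\|\bar z-z^*\|^2$ by at least $c^2/\|u\|^2=\Omega(\tau^4\varepsilon^4/R^2)$.

There are therefore $O((L_{12}R/\varepsilon)^4)$ rounds. By Lemma 6, each costs $O(1+L^2R^2/\zeta^2)=O((LR/\varepsilon)^4)$ evaluations. ∎

### B.5 Verification of the example

The function $q$ is nonnegative and $C^1$, with bounded Hessian away from the origin. So Assumptions 1 and 3 hold.

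Put $h=q/r^2\in[1,3]$ and $X=k\cos(k(\vartheta-\log r))$. The radial and angular components of $\nabla q$ are $r(2h-X)$ and $rX$. Hence

$$
\langle\nabla q(w),w\rangle\ge r^2(2-X)\ge r^2(1-X^2/4)\ge\|w\|^2-\tfrac14\|\nabla q(w)\|^2.
$$

Let $F_0=(\nabla q(w),\nabla q(\delta))$. Then $\langle F,z\rangle=\langle F_0,z\rangle$ and $\|F_0\|^2\le2\|F\|^2+\|z\|^2/2$. It follows that $\langle F,z\rangle\ge-\|F\|^2/2$.

For any $\rho$, the set of weak MVI solutions is convex and invariant under rotating both $w$ and $\delta$ by $2\pi/k$. If it is nonempty, it therefore contains the origin. At $\delta=0$, $r=1$, $X=7$, we have $\langle F,z\rangle\le-1$ and $\|F\|^2<75$, so $\rho>2/75$. Finally, $\partial_r^2q=6-k^2$ wherever $h=3$.

### B.6 Two hard core problems

For $v=(x,y)\in\mathbb R^N\times\mathbb R^N$, let $Q(v)=\frac12(\|x\|^2-\|y\|^2)$. For $B\ge1$, a *$B$-core* is a function $\Phi$ such that $|\Phi|\le B$, $\|\nabla\Phi\|\le B$, and $\nabla\Phi$ is $B$-Lipschitz. We say that $v$ *solves* $\Phi$ if $\|\nabla(Q+\Phi)(v)\|<1$. These notions are also used in B.7.

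**Lemma 7.** *There is an absolute constant $B$ such that deterministic algorithms need $\Omega(N)$ queries to $(\Phi,\nabla\Phi)$ to solve all $B$-cores.*

*Proof.* Let $T$ be even. We first work with $z\in\mathbb R^T$, using the conventions $z_0=1$ and $z_{T+1}=0$. Put $\sigma_k=(-1)^{k+1}$ and $Q_T=-\frac12\sum_{k=1}^T\sigma_kz_k^2$.

*Step 1: a function that records which parity is ahead.* Let $\theta(t)=1-e^{-t_+^2}$. Mark each $k\in\{1,\dots,T\}$ independently with probability $\theta_k=\theta(z_k)$. Let $\mathsf m$ be the largest marked index, or $0$ if there is none. Define $Z(z)=\mathbb E\,\sigma_{\mathsf m}$. Differentiation gives

$$
h_k:=\sigma_k\partial_kZ=4(z_k)_+I_k\ge0,\qquad I_k=\Pr[\mathsf m<k,\ \sigma_{\mathsf m}\ne\sigma_k].
$$

Since $t_+^2e^{-t_+^2}\le\theta(t)$, we have $(z_k)_+^2I_k\le\Pr[\mathsf m=k]$. Therefore

$$
0\le\langle h,z\rangle\le4,\qquad\|\nabla Z\|=\|h\|\le4. \tag{6}
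$$

Next, $|\theta''|\le2$ and $(\theta')^2\le4\theta$. Where no coordinate vanishes, the diagonal entries of $\nabla^2Z$ are thus at most $4$ in absolute value. For $j<k$,

$$
|\partial_j\partial_kZ|^2\le64\,\theta_j\theta_k\prod_{l>j,\ l\ne k}(1-\theta_l).
$$

The right side is $64$ times the probability that $j,k$ are the two largest marks. So the off-diagonal part has Frobenius norm at most $\sqrt{128}$. Since $\nabla Z$ is continuous, it is $16$-Lipschitz.

We also claim that

$$
|Z|<1/2\quad\Longrightarrow\quad\|h\|\ge1/6. \tag{7}
$$

Indeed, each value of $\sigma_{\mathsf m}$ then has probability above $1/4$. Let $j\ge1$ be the largest index with $\Pr[\mathsf m\ge j]\ge1/8$. For $k\ge j$, we have $I_k\ge1/4-\Pr[\mathsf m>j]\ge1/8$. Also $\sum_{k\ge j}(z_k)_+^2\ge\sum_{k\ge j}\theta_k\ge1/8$. Hence $\|h\|^2\ge1/32$.

*Step 2: the chain.* Let $M=10^6$. Fix two smooth functions with values in $[0,1]$:

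- $\chi$ vanishes on $(-\infty,0]$, equals $1$ on $[1/2,\infty)$, and has $|\chi'|\le3$.
- $\omega$ equals $1$ on $[0,17M]$, vanishes for large arguments, and has $(1+r)|\omega'(r)|\le1/4$. It exists because $\int^\infty dr/(1+r)$ diverges.

With $C_\pm=\sum_{1\le k\le T,\ \sigma_k=\pm1}z_kz_{k-1}$, define

$$
\Phi_T=MZ+\omega(\|z\|^2)\,[\chi(-Z)C_+-\chi(Z)C_-].
$$

We have $|C_+|+|C_-|\le1+\|z\|^2$ and $\|\nabla^2C_\pm\|\le1$. With Step 1, this bounds $|\Phi_T|$, $\|\nabla\Phi_T\|$ and the Lipschitz constant of $\nabla\Phi_T$ independently of $T$.

Let $e_k=-\sigma_k\partial_k(Q_T+\Phi_T)$. Then

$$
e_k=z_k-c_kz_{k-1}+c_{k+1}z_{k+1}-\mu h_k-\nu\sigma_kz_k, \tag{8}
$$

where

$$
c_k=\omega\chi(-\sigma_kZ),\qquad\mu=M-\omega[\chi'(-Z)C_++\chi'(Z)C_-],\qquad\nu=2\omega'[\chi(-Z)C_+-\chi(Z)C_-].
$$

Note that $c_k\in[0,1]$ and $|\nu|\le1/2$. By (8), if $z$ is supported on the first $j$ coordinates, then $\nabla\Phi_T(z)$ is supported on the first $j+1$.

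*Step 3: if $z_T=0$, then $\|e\|\ge1/8$.* Suppose $\|e\|<1/8$. Multiply (8) by $z_k$ and sum. The terms with $c_k$ telescope to $-c_1z_1$. With (6), we get $\|z\|^2/2\le2\|z\|+4\mu_+$, and so

$$
\|z\|^2\le16(1+\mu_+). \tag{9}
$$

First let $|Z|<1/2$. Then $\mu\ge M-3(1+\|z\|^2)\ge M-51-48\mu_+$, which forces $\mu>10^4$. But (7)–(9) give

$$
\mu/6\le2+3.5\|z\|\le2+14\sqrt{1+\mu},
$$

which fails for $\mu>10^4$.

Now let $|Z|\ge1/2$. Then $\mu=M$, so (9) gives $\omega=1$ and $\nu=0$. Call $k\in\{1,\dots,T\}$ *trailing* if $\sigma_kZ<0$. For such $k$ we have $c_k=1$ and $c_{k+1}=0$, so (8) gives $z_k-e_k\ge z_{k-1}$.

Form $z'$ by subtracting $e_k$ from each trailing coordinate. At $z'$, every trailing $k$ satisfies $\Pr[\mathsf m=k]\ge\Pr[\mathsf m=k-1]$. For $k\ge2$ this follows from $z'_k\ge z'_{k-1}$, and for $k=1$ from $\theta(1)>1/2$. Every index in $\{0,\dots,T-1\}$ of the other parity is followed by a trailing index. If $T$ is not trailing, then $z'_T=0$ and $\Pr[\mathsf m=T]=0$.

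It follows that $Z(z')Z(z)\le0$. By (6), $1/2\le|Z(z)-Z(z')|\le4\|e\|$, a contradiction.

*Step 4: the resisting oracle.* Take the largest even $T\le N/2$. Let $\Phi(v)=64\,\Phi_T(O^\top v/8)$, where $O$ has orthonormal columns $o_1,\dots,o_T$. Odd columns lie in the $y$-space and even columns in the $x$-space. Then $\Phi$ is a $B$-core for an absolute $B$, and

$$
O^\top\nabla(Q+\Phi)(v)=8\,\nabla(Q_T+\Phi_T)(O^\top v/8).
$$

After the $k$-th query, choose $o_k$ orthogonal to the earlier columns and to the first $k$ queries. This is possible because $N\ge2T$. By Step 2, the answer to query $k$ depends only on $o_1,\dots,o_k$, so all answers agree with the final $O$. Each of the first $T$ queries is orthogonal to $o_T$. By Step 3, none of them solves $\Phi$. ∎

**Lemma 8.** *For some $B=\operatorname{poly}(N)$, deterministic algorithms need $2^{N^{\Omega(1)}}$ queries to solve all $B$-cores.*

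*Proof.* We use Theorem 6.1 of Bernasconi et al. (2026), which states the following. Let $h:[0,1]^N\times[0,1]^N\to[-1,1]$ range over functions with $h$ and $\nabla h$ both $1$-Lipschitz, and write $G=(\nabla_xh,-\nabla_yh)$. For some $\varepsilon_N=1/\operatorname{poly}(N)$, it takes $2^{N^{\Omega(1)}}$ queries to $(h,\nabla h)$ to find $p$ such that $G_j(p)(p_j-t)\le\varepsilon_N$ for all $j$ and all $t\in[0,1]$.

Let $c(t)=(1+\sin t)/2$ on $[-\pi/2,\pi/2]$, extended continuously by constants and applied coordinatewise. With $B=11/\varepsilon_N$, the function $\Phi=B\,h\circ c$ is a $B$-core. One query to $\Phi$ costs one query to $h$.

Suppose $v$ solves $\Phi$, and put $p=c(v)$. Then $|v_j+Bc'(v_j)G_j(p)|<1$ for every $j$, which forces $|v_j|<\pi/2$. If $G_j(p)>0$, then $v_j<1$ and $Bc'(v_j)G_j(p)<3$. Hence

$$
G_j(p)\,p_j\le\frac3B\cdot\frac{1+\sin v_j}{\cos v_j}\le\frac3B\cdot\frac{1+\sin1}{\cos1}\le\varepsilon_N.
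$$

If $G_j(p)<0$, symmetry gives $|G_j(p)|(1-p_j)\le\varepsilon_N$. So $p$ solves the original problem. ∎

### B.7 Proof of Theorem 4

Put $\kappa=1+\eta/2$.

**Lemma 9.** *For every $r>0$ there are $R=re^{O(1/\eta)}\ge r$ and a smooth function $\Psi$ of $q=(w,x)\in\mathbb R^N\times\mathbb R^N$ such that*

$$
\|\nabla\Psi(q)\|\ge(1+\eta/4)\|q\|,\qquad\|\nabla^2\Psi(q)\|\le1+\eta.
$$

*Moreover, $\Psi=\frac\kappa2(\|x\|^2-\|w\|^2)$ for $\|q\|\le r$, and $\Psi=\frac\kappa2(\|w\|^2-\|x\|^2)$ for $\|q\|\ge R$.*

*Proof.* Fix a smooth $\vartheta$ equal to $0$ on $(-\infty,0]$ and to $\pi$ on $[1,\infty)$. For $\beta\in(0,1]$, let $\theta(q)=\vartheta(\beta\log(\|q\|/r))$. Then $\|\nabla\theta\|=O(\beta/\|q\|)$ and $\|\nabla^2\theta\|=O(\beta/\|q\|^2)$.

Set $\Psi(q)=\frac\kappa2\langle q,S(\theta(q))q\rangle$, with $S$ as in Section 5. The matrices $S,S',S''$ are orthogonal. By the product rule,

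$$
\|\nabla\Psi-\kappa Sq\|=O(\beta)\|q\|,\qquad\|\nabla^2\Psi-\kappa S\|=O(\beta).
$$

Take $\beta$ to be a small enough absolute multiple of $\eta$, and $R=re^{1/\beta}$. ∎

We now embed an arbitrary $B$-core $\Phi$ into an instance of (1).

*Step 1: a bump on the solutions.* Let $\mathcal S=\{v:\|\nabla(Q+\Phi)(v)\|\le1/2\}$. Its points have norm at most $2B$. They are at distance at least $1/(4B)$ from every point that does not solve $\Phi$.

We use the regularization of Lasry and Lions (1986). On a Hilbert space, every bounded $1$-Lipschitz function is within $\epsilon$ of a $1$-Lipschitz function whose gradient is $O(1/\epsilon)$-Lipschitz. Apply this to $\min\{\operatorname{dist}(\cdot,\mathcal S),1\}$ with $\epsilon=1/(16B)$, and compose with a smooth step.

This yields $b:\mathbb R^{2N}\to[0,1]$ with $b=1$ on $\mathcal S$ and $b=0$ at all non-solutions. Its gradient has norm $O(B)$ and is $O(B^2)$-Lipschitz. Since $b\ge0$, its gradient also vanishes at non-solutions.

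Choose $M=CB^3$, with an absolute $C$ large enough that $M\ge72B$ and $12B^2\|\nabla b\|\le M/8$. Put

$$
\Gamma=8MB,\qquad r=4(\Gamma+1)/\eta,\qquad E=\Gamma+2r^2.
$$

Take $\Psi$ and $R$ from Lemma 9.

*Step 2: the instance.* Let $\delta=(x,y,t)$ and $v=(x,y)$. Let $W,X,Y\subseteq\mathbb R^N$ be closed convex sets containing the ball of radius $R$ about the origin, with $X,Y$ bounded. Let $\mathcal T=[-N^{-1/2},N^{-1/2}]^N$. We take $f$ and $g$ to be the indicators of $W$ and $X\times Y\times\mathcal T$. This covers both kinds of domain in the theorem.

Fix a vertex $\xi$ of $\mathcal T$, so that $\|\xi\|=1$. Fix a smooth $c:\mathbb R\to[-2,2]$ that is the identity on $[-1,1]$ and has bounded derivatives. Define

$$
s(t)=N^{-1/2}\sum_j\xi_j\,c(\sqrt N\,t_j).
$$

The gradient and Hessian of $s$ are bounded by absolute constants. On $\mathcal T$, we have $s=\langle\xi,t\rangle\in[-1,1]$ and $\nabla s=\xi$.

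Fix three smooth functions of $s$:

- $\chi_1\in[0,1]$ equals $1$ for $s\le1/2$ and $0$ for $s\ge3/4$, with $|\chi_1'|\le8$.
- $\chi_2$ is nondecreasing, has slope $1$ on $[-1,1/2]$, vanishes for $s\ge3/4$, and has $|\chi_2|\le3$.
- $\chi_3$ is nondecreasing, vanishes for $s\le1/4$, and has slope $1$ for $s\ge1/2$.

Let $P$ be the Huber function whose gradient is the projection onto the ball of radius $4B$. Define

$$
\begin{aligned}
\psi(w,v,s)&=\Psi(w,x)-\tfrac\kappa2\|y\|^2+U(v,s),\\
U(v,s)&=M[P(x)-P(y)+\chi_1(s)\Phi(v)]+4B^2b(v)\chi_2(s)+E\chi_3(s),\\
\phi_\xi(w,\delta)&=\psi(w,v,s(t))-\tfrac12\|w\|^2+\tfrac12\|v\|^2.
\end{aligned}
$$

The variable $w$ occurs only in $\Psi-\frac12\|w\|^2$. So Assumption 1 holds with $L_{12}=1+\eta$ and $L_{11}=2+\eta$, and the product rule gives $L_{22}=O(B^8/\eta^2)$. Assumption 3 holds because $\phi_\xi$ is coercive in $w$ and $\operatorname{dom}g$ is compact. We also record that

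$$
\|\nabla_vU\|\le\Gamma,\qquad \partial_s\psi\ge\begin{cases}4B^2b(v),&-1\le s\le1/2,\\ 2r^2,&1/2\le s\le1.\end{cases} \tag{10}
$$

*Step 3: the weak MVI.* Let $z^*=(0,0,0,\xi)$. At this point, the gradient of $\phi_\xi$ in $(w,v)$ vanishes, and its gradient in $t$ is a positive multiple of the normal vector $\xi$. So $0\in F(z^*)$.

Fix a feasible $z$, and write $p=(w,v)$ and $H=(\nabla_w\psi,-\nabla_v\psi)$. Every $u\in F(z)$ has the form

$$
u=(H-p+\nu,\ -\partial_s\psi\,\xi+\nu_t),
$$

where $\nu$ is normal to $W\times X\times Y$ and $\nu_t$ is normal to $\mathcal T$.

We claim that $\langle H,\nu\rangle\ge0$. If the $x$-part $\nu_x$ is nonzero, then $\langle\nu_x,x\rangle\ge R\|\nu_x\|$, and in particular $\|x\|\ge R$. Lemma 9 and (10) give $\|H_x-\kappa x\|\le\Gamma\le R$, so $\langle H_x,\nu_x\rangle\ge0$. The same argument applies to $w$ and $y$. Hence $\|H+\nu\|\ge\|H\|$.

Since also $\langle\nu_t,t-\xi\rangle\ge0$, we obtain

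$$
2\langle u,z-z^*\rangle+\|u\|^2\ \ge\ \|H\|^2-\|p\|^2+2(1-s)\,\partial_s\psi. \tag{11}
$$

The last term is nonnegative by (10). If $\|p\|\ge r$, then

$$
\|H\|\ge(1+\eta/4)\|p\|-\Gamma\ge\|p\|+1, \tag{12}
$$

so the right side of (11) is nonnegative.

Now let $\|p\|<r$. Then $\|\nabla_w\psi\|=\kappa\|w\|\ge\|w\|$, so it suffices to show

$$
\|\nabla_v\psi\|^2+2(1-s)\,\partial_s\psi\ge\|v\|^2. \tag{13}
$$

In this region,

$$
\nabla_v\psi=G_0+M\chi_1\nabla\Phi+4B^2\chi_2\nabla b,\qquad G_0=(\kappa x+M\nabla P(x),\ -\kappa y-M\nabla P(y)).
$$

There are four cases.

1. If $s\ge3/4$, then $\nabla_v\psi=G_0$ and $\|G_0\|\ge\|v\|$.
2. If $1/2\le s\le3/4$, then $2(1-s)\partial_s\psi\ge r^2\ge\|v\|^2$.
3. If $s\le1/2$ and $v\in\mathcal S$, then $2(1-s)\partial_s\psi\ge4B^2\ge\|v\|^2$.
4. If $s\le1/2$ and $v\notin\mathcal S$, we show that $\|\nabla_v\psi\|\ge\|v\|+1$.

For the last case, suppose first that $\|x\|,\|y\|\le4B$. Then $G_0+M\nabla\Phi=\kappa\nabla Q+M\nabla(Q+\Phi)$. Since $\|v\|\le6B$ and $M\ge72B$, its norm is at least

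$$
M/2-2\|v\|\ge\|v\|+M/4.
$$

If instead $\max\{\|x\|,\|y\|\}>4B$, then

$$
\|G_0\|^2\ge\|v\|^2+8MB\max\{\|x\|,\|y\|\}+16M^2B^2\ge(\|v\|+2MB)^2,
$$

so $\|G_0+M\nabla\Phi\|\ge\|v\|+MB$. The bump term has norm at most $M/8$. In both situations,

$$
\|\nabla_v\psi\|\ge\|v\|+M/8\ge\|v\|+1. \tag{14}
$$

This proves (13), and hence Assumption 2 with $\rho=1$.

The same estimates locate the stationary points. We use (12) when $\|p\|\ge r$. When $\|p\|<r$, we have $\nu=0$ and use (14). Together they give

$$
s\le1/2\ \text{ and }\ v\notin\mathcal S\quad\Longrightarrow\quad\|F(z)\|\ge1. \tag{15}
$$

*Step 4: the reduction.* Suppose a deterministic algorithm succeeds on all these instances with $K<e^{N/128}$ queries. Let $\phi^\circ$ be obtained from $\phi_\xi$ by replacing $U$ with $M[P(x)-P(y)+\Phi(v)]$. This function depends on neither $\xi$ nor $b$, and one query to it costs one query to $\Phi$.

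Run the algorithm with the oracle of $\phi^\circ$ for at most $K$ queries. For a fixed $t$ and a uniformly random vertex $\xi$, Hoeffding's inequality gives $\Pr[s(t)>1/4]\le e^{-N/128}$. So some vertex $\xi$ has $s\le1/4$ at all the queried points.

Suppose that no queried $v$ solves $\Phi$. Then $b$ and $\nabla b$ vanish at all of them, so $\phi_\xi$ and $\phi^\circ$ have the same values and gradients at every query. The algorithm therefore makes the same queries on $\phi_\xi$. By (15), it fails on that instance, a contradiction.

Hence every $B$-core can be solved with $K$ queries. Lemma 7 now gives part (a), and Lemma 8 gives part (b). The stated parameter bounds follow from $L_{22}=O(B^8/\eta^2)$ and $R=B^4e^{O(1/\eta)}$. ∎
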